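# Minimax Quantile Bounds for Principal Component Analysis with Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a constant confidence level, streaming principal component analysis (PCA) with nearly linear memory matches the sample complexity of batch PCA up to logarithmic factors. We show that this fails at high confidence, and we determine the trade-off. Consider $n$ sub-Gaussian samples in $\mathbb R^d$ with eigengap $\theta\le1$, and an algorithm with $p$ passes, $B\ge d$ bits of memory and failure probability $\delta$. Accurate estimation requires
$$n\cdot p\cdot B\;\gtrsim\; d^2\log(1/\delta)/\theta^2,$$
even in the Gaussian spiked model and with unlimited computation. Conversely, once $n$ exceeds this threshold and the batch threshold by a logarithmic factor, a variant of Oja's algorithm attains the optimal batch error $(d+\log(1/\delta))/(n\theta^2)$ up to a constant. At $\delta=e^{-d}$ and constant gap, one pass with nearly linear memory therefore needs $\widetilde\Theta(d^2)$ samples, while batch PCA needs $\Theta(d)$. The lower bound combines a reverse-KL interactive Fano argument with a new data-processing inequality, and it applies more generally to interactive protocols with bounded mutual information.

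## I. Introduction

Estimating the leading eigenvector of a covariance matrix is a basic task in unsupervised learning. For sub-Gaussian data with eigengap $\theta$, the leading eigenvector of the sample covariance has squared error of order
$$\frac{d+\log(1/\delta)}{n\theta^2}\tag{1}$$
with probability $1-\delta$ [2]. Confidence is almost free in this bound: the failure probability can be lowered to $e^{-d}$ at the price of a constant factor. Storing the sample covariance, however, takes $d^2$ numbers.

Mitliagkas, Caramanis and Jain [3] asked whether an algorithm that stores only $O(d)$ numbers can match batch PCA. At constant confidence the answer is yes, up to logarithmic factors [3], [4]. At high confidence the known guarantees are weaker. They use $\log(1/\delta)$ repetitions, or a warm-up period that grows with $1/\delta$. To our knowledge it has remained open whether this loss is necessary, and how much additional memory or how many additional passes would remove it.

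We settle these questions with an idea of Bongole, Zamani, Oechtering and Skoglund [1]. For $K$-armed bandits, they run the algorithm on a null model and bound the average KL divergence *from* this run *to* the runs under the alternatives. With the divergence in this direction, the number of arms multiplies $\log(1/\delta)$. They also treat an information constraint as a restriction of the class of decision rules. In our setting the null model is isotropic noise, the alternatives are all spike directions, and the restriction is memory.

### A. Contributions

- Section II reviews earlier work, and Section III defines the models and the quantile criterion.
- Section IV proves the main tool. A message that carries $I$ nats about a block of order $d/\theta^2$ samples separates the null model from a typical spike by only $O(1+I/d)$ in reverse KL.
- Section V deduces a lower bound on the failure probability of interactive protocols with bounded mutual information (MI).
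- Section VI locates the sample threshold for streaming PCA, up to one logarithmic factor, at
$$n^\star=\frac1{\theta^2}\left(d+\log\frac1\delta+\frac{d^2}{pB}\log\frac1\delta\right).\tag{2}$$
Below the threshold the minimax quantile is of constant order, and above it the quantile has order (1). We also determine the communication cost of high-confidence distributed PCA.
- Section VII states what remains open. Full proofs are in the appendix.

## II. Related Work

### A. Streaming PCA

The block power method was analyzed in the spiked model in [3]. Jain et al. [4] showed that Oja's algorithm nearly matches the matrix Bernstein bound with probability $3/4$, and they amplify this probability by repetition. The global analyses in [5], [6] have warm-up periods polynomial in $1/\delta$. Gu et al. [7] give gap-free guarantees and an information-theoretic lower bound that does not involve memory. Our upper bound borrows from [4] the view of Oja's algorithm as one random matrix applied to a random vector. It combines the runs with Liberty's Frequent Directions sketch [8].

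### B. Lower bounds under memory and communication constraints

The reduction from streaming to communication and the product structure of transcripts are standard [9], [10]. They give sample–memory trade-offs for detecting correlations [10] and for tensor PCA and related problems [11]. Garg et al. [12] prove such a trade-off for sparse PCA detection, and [13] treats non-Gaussian component analysis. The closest data-processing inequality that we know for the spiked model is in [14], where it bounds the memorization needed for accurate PCA. These works do not determine the dependence on $\delta$. Wu, Wang and Deng [15] study memory together with confidence, for Gaussian mean estimation.

### C. Minimax quantiles

Ma, Verchand and Samworth [16] developed lower bounds for minimax quantiles, and Chen et al. [17] introduced the interactive Fano method. The two were combined in [1]. Our Theorem 3 follows the pattern of [1, Theorems 3 and 8].

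### D. Positioning of the present paper

In a bandit problem, the average reverse KL is computed by counting arm pulls. An arbitrary compression of Gaussian data admits no such count, and Theorems 1 and 2 take its place. Their proofs use several existing techniques: the transportation inequality on the sphere [18], a Brascamp–Lieb inequality on the rotation group [19], the Gaussian linearization of a quadratic Gibbs measure as in [20], and Talagrand's method for lower tails of partition functions [21].

## III. The Streaming Framework and the Quantile Criterion

### A. Notation

Logarithms are natural. The letters $c,C$ denote positive universal constants that may change between occurrences. Throughout, $d$ exceeds a universal constant, $\theta\in(0,1]$, $\delta\in(0,1/4]$, and
$$\Lambda:=\log(1/\delta),\qquad N_\theta:=\lfloor 10^{-4}d/\theta^2\rfloor .$$
We write $\sigma$ for the uniform law on the sphere $S^{d-1}$ and $\mathsf h$ for the Haar law on $SO(d)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

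### B. Models and decision rules

The class $\mathcal M_\theta$ consists of the centered laws on $\mathbb R^d$ whose covariance $\Sigma$ satisfies $\lambda_1(\Sigma)-\lambda_2(\Sigma)\ge\theta$ and for which
$$\mathbb E\exp(\langle X,u\rangle^2/8)\le2\qquad\text{for all }u\in S^{d-1}.$$
If $v$ is the leading unit eigenvector, the loss of a unit vector $w$ is
$$L(w,v)=1-\langle w,v\rangle^2 .$$
The lower bounds use only the spiked models $P_v=\mathcal N(0,I+\theta vv^\top)$, which belong to $\mathcal M_\theta$. The reference model is $P_0=\mathcal N(0,I)$.

**Definition 1 (Streaming rules).** A rule in $\mathcal D_{p,B}$ reads i.i.d. samples $X_1,\dots,X_n$ in order, $p$ times, and keeps a state in $\{0,1\}^B$ between samples. Each update is an arbitrary measurable function of the state, the current sample, the time and an independent random seed. The output $\hat v\in S^{d-1}$ is a function of the final state and the seed.

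The seed is not charged to memory. This strengthens the lower bound; our algorithm uses only fresh random coins.

**Definition 2 (Minimax quantile).**
$$\mathfrak M(\delta;p,B):=\inf_{\mathrm{ALG}\in\mathcal D_{p,B}}\ \sup_{P\in\mathcal M_\theta}\ \inf\{r\ge0:\mathbb P(L(\hat v,v)>r)\le\delta\}.$$

## IV. Reverse-KL Bounds for a Block of Samples

We first prove an inequality about random rotations, and then apply it to the posterior law of the spike.

### A. Random rotations of a quadratic density

**Theorem 1 (Rotation inequality).** Let $0\preceq H\preceq\frac23(d-1)I$, and let $U$ have density proportional to $\exp(u^\top Hu/2)$ with respect to $\sigma$. If $O\sim\nu$ is a random rotation independent of $U$, then
$$\mathrm{KL}\big(\sigma\,\|\,\mathrm{law}(OU)\big)\le\frac4{d-2}\,\mathrm{KL}(\nu\,\|\,\mathsf h).$$

*Proof sketch.* The law of $U$ is a mixture of exponential tilts of $\sigma$. For each tilt, the divergence is bounded by a transportation cost, and hence by the entropy that $\nu$ spends on one direction. The tilts are spread over all directions, so on average each receives an $O(1/d)$ share of the entropy. ∎

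### B. A reverse data-processing inequality

**Theorem 2 (One block).** Let $X$ consist of $N\le N_\theta$ i.i.d. samples, and let $Y$ be obtained from $X$ through any Markov kernel. Write $P_0^Y$ and $P_v^Y$ for the laws of $Y$ under the two models, and $I_0$ for mutual information under $P_0$. Then
$$\int\mathrm{KL}(P_0^Y\,\|\,P_v^Y)\,\sigma(dv)\le\frac{4}{d-2}\,I_0(X;Y)+C.$$

*Proof sketch.* Reveal the data up to a uniformly random rotation. For a block of this size, doing so costs $O(1)$ nats. The message then describes only the rotation, and Theorem 1 applies. ∎

**Remark 1.** For an uncompressed block of $N_\theta$ samples, the left side has order $d$. Retaining a constant fraction of it thus requires order $d^2$ nats.

### C. Discussion

The direction of the divergence matters. A bound on the mutual information between $Y$ and $v$ would allow the message to rule out half of the sphere with certainty. Theorem 2 says that most directions keep a substantial likelihood, which is what a lower bound on a very small failure probability requires.

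## V. Protocols with Bounded Mutual Information

Suppose that the samples are divided among $J$ holders, each with at most $N_\theta$ samples. The holders share a seed and write finitely many bits on a public board, in any number of rounds. Each message depends on the writer's samples, the board and the seed. The board and the seed determine the next writer and the final estimate.

Let $Y$ be the transcript. The protocol has *leakage at most $\varepsilon$* if
$$I_0(X_1,\dots,X_n;Y\mid\text{seed})\le\varepsilon .$$
This is the MI constraint of [1], imposed only at the reference model. A transcript of $b$ bits has leakage at most $b\log2$.

**Theorem 3 (Failure probability under an MI constraint).** Every such protocol satisfies
$$\sup_{v\in S^{d-1}}\mathbb P_v\Big(L(\hat v,v)>1-\frac2d\Big)\ \ge\ \exp\Big(-\frac{8\varepsilon}{d-2}-CJ\Big).$$

*Proof sketch.* The reverse KL of the transcript is a sum over holders, and Theorem 2 bounds each term. Under the reference model the estimate is independent of $v$, so it fails with probability at least $1/2$. The reverse-KL Fano argument transfers this failure to the spiked models. ∎

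**Remark 2.** On the event in Theorem 3, the squared overlap with $v$ is less than twice the mean squared overlap of a random guess. The theorem therefore also covers weak recovery and guarantees stated in terms of explained variance.

## VI. Applications

### A. Lower bounds for streaming PCA

**Theorem 4 (Streaming lower bound).** Let $B\ge d$ and $p\ge1$.

(a) For every $n$,
$$\mathfrak M(\delta;p,B)\ge c\min\Big\{1,\frac{d+\Lambda}{n\theta^2}\Big\}.$$

(b) If $d\le n\theta^2\le c\,d^2\Lambda/(pB)$, then
$$\mathfrak M(\delta;p,B)\ge1-\frac2d .$$

*Proof sketch.* Part (a) is the usual bound without a memory constraint, included for completeness. For part (b), give consecutive blocks of the stream to different holders. Each posts the memory state once per pass, and Theorem 3 applies. ∎

### B. Upper bounds for streaming PCA

A *run* of Oja's algorithm with step $\eta$ replaces $w$ by $w+\eta\langle X_t,w\rangle X_t$ and normalizes. Our algorithm has two phases.

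1. *Search.* Cut an initial part of the stream into segments of length $\Theta(d\log d/\theta^2)$. In each pass, process each segment with several runs in parallel, all from fresh random starting points. Feed every iterate into a single Frequent Directions sketch of constant rank.
2. *Refinement.* In the last pass, start from the leading eigenvector of the sketch. Process the unused samples with one run whose step decreases in stages.

**Theorem 5 (Streaming upper bound).** Suppose that $n\le e^d$, $B\ge Cd\log n$, and
$$n\theta^2\ge C\Big((d+\Lambda)\log d+\frac{d^2\Lambda\log n}{pB}\Big).$$
Then the algorithm above gives
$$\mathfrak M(\delta;p,B)\le C\,\frac{d+\Lambda}{n\theta^2}.$$

*Proof sketch.* The data in a segment are unfavorable with probability $e^{-\Omega(d)}$. Otherwise a run fails only through its starting point, and these failures are independent even when runs share the data. The sketch extracts the direction on which most iterates agree. From such a start, Oja's algorithm has the additive deviations in (1). ∎

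### C. Distributed PCA

**Corollary 1.** Divide $n\le e^d$ samples among $\lceil n/N_\theta\rceil$ holders in blocks of size $N_\theta$, the last possibly shorter. Suppose that
$$C(d+\Lambda)\log d\le n\theta^2\le c\,d\Lambda .$$
Any protocol with loss at most $1/2$ with probability $1-\delta$, uniformly over $\mathcal M_\theta$, has leakage at least $c\,d\Lambda$. Some protocol meets this guarantee with $Cd\Lambda\log n$ bits of communication.

### D. Comparison of the bounds

With $n^\star$ as in (2), Theorem 4 shows that the quantile is at least a constant for $n\le cn^\star$. For $Cn^\star\log n\le n\le e^d$ and $B\ge Cd\log n$, Theorems 4 and 5 determine it up to a constant factor. Limited memory thus delays the point at which accurate estimation becomes possible, but it does not affect the rate beyond that point.

For constant gap and small constant error, the sample complexities are as follows, up to logarithmic factors.

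| Resources | $\delta=1/4$ | $\delta=e^{-\sqrt d}$ | $\delta=e^{-d}$ |
|---|---|---|---|
| $pB\approx d$ | $d$ | $d^{3/2}$ | $d^2$ |
| $pB\approx d^{3/2}$ | $d$ | $d$ | $d^{3/2}$ |
| Batch PCA | $d$ | $d$ | $d$ |

Matching the batch sample size at constant error requires $pB$ of order $d\min\{d,\Lambda\}$, again up to logarithmic factors. With one pass and nearly linear memory, the factor $\Lambda$ paid by repetition is necessary for finding an approximate direction. It is unnecessary for refining that direction: repetition on disjoint batches gives error $d\Lambda/(n\theta^2)$, whereas Theorem 5 gives $(d+\Lambda)/(n\theta^2)$.

## VII. Conclusion and Future Work

We determined how samples, memory and passes trade against confidence in PCA, up to a logarithmic factor in the sample threshold. That factor comes from the word length and the segment length of the algorithm, and we have not shown it to be necessary. Our results concern one leading eigenvector and spikes of strength at most one. Stronger spikes and principal subspaces of growing rank are left open.

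## Appendix: Proofs

We use four known facts.

**F1** [18]. For every law $\mu$ on $S^{d-1}$, there is a coupling of $W\sim\sigma$ and $W'\sim\mu$ with $\mathbb E\|W-W'\|^2\le\frac2{d-2}\mathrm{KL}(\mu\|\sigma)$.

**F2** [19]. If finitely many unit vectors $u_i$ and weights $a_i\ge0$ satisfy $\sum_i a_iu_iu_i^\top\preceq I$, then for all $f_i\ge0$,
$$\int\prod_i f_i(Ou_i)^{a_i/2}\,\mathsf h(dO)\le\prod_i\Big(\int f_i\,d\sigma\Big)^{a_i/2}.$$
Let $O\sim\nu$ and take $f_i$ to be the density of $Ou_i$. The Donsker–Varadhan inequality then gives
$$\sum_i a_i\,\mathrm{KL}(\mathrm{law}(Ou_i)\|\sigma)\le2\,\mathrm{KL}(\nu\|\mathsf h).\tag{3}$$
Inequality (3) extends from sums to integrals, because the mean of an integrable finite-dimensional random vector is a finite convex combination of its values.

**F3** [22]. Let $X$ be an $N\times d$ standard Gaussian matrix and $s=\max_{u\in S^{d-1}}\big|\|Xu\|-\sqrt N\big|$. Then $\mathbb P(s>\sqrt d+t)\le2e^{-t^2/2}$.

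**F4** (Bernstein's inequality for martingales). Let $\chi_t$ be martingale differences whose conditional sub-exponential ($\psi_1$) norms are at most $b$. For a deterministic weight vector $a$,
$$\mathbb P\Big(\Big|\sum_ta_t\chi_t\Big|>x\Big)\le2\exp\Big(-c\min\Big\{\frac{x^2}{b^2\|a\|_2^2},\frac x{b\|a\|_\infty}\Big\}\Big).$$
The proof for independent summands in [2] applies with conditional moment generating functions.

### Proof of Theorem 1

We may assume $\mathrm{KL}(\nu\|\mathsf h)<\infty$. For $\xi\in\mathbb R^d$, define
$$z(\xi)=\int e^{\langle\xi,u\rangle}\sigma(du),\qquad\mu_\xi(du)=\frac{e^{\langle\xi,u\rangle}}{z(\xi)}\,\sigma(du).$$
Under $\mu_\xi$, the variable $t=\langle u,\xi\rangle/\|\xi\|$ has density proportional to $e^{\|\xi\|t}(1-t^2)^{(d-3)/2}$. Integrating the derivative of $e^{\|\xi\|t}(1-t^2)^{(d-1)/2}$ over $[-1,1]$ gives $(d-1)\mathbb Et=\|\xi\|\,\mathbb E(1-t^2)$. The mean of $\mu_\xi$ is therefore
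$$\nabla\log z(\xi)=a(\xi)\xi,\qquad0\le a(\xi)\le\frac1{d-1}.$$
Since $z$ is radial, $\|\xi\|=\|\xi'\|$ implies
$$\mathrm{KL}(\mu_\xi\|\mu_{\xi'})=a(\xi)\langle\xi,\xi-\xi'\rangle\le\frac{\|\xi-\xi'\|^2}{2(d-1)}.\tag{4}$$

Let $\pi$ be the law with density proportional to $z$ with respect to $\mathcal N(0,H)$. The identity $e^{u^\top Hu/2}=\mathbb E_{\xi\sim\mathcal N(0,H)}e^{\langle\xi,u\rangle}$ shows that
$$\mathrm{law}(U)=\int\mu_\xi\,\pi(d\xi).$$

Work in an eigenbasis of $H$, with eigenvalues $h_i$. By symmetry under sign changes, $\mathbb E_\pi\xi\xi^\top$ is diagonal. It is finite because $z(\xi)\le e^{\|\xi\|}$. Gaussian integration by parts gives
$$\mathbb E_\pi\xi_i^2=h_i+h_i\,\mathbb E_\pi[a(\xi)\xi_i^2]\le h_i+\tfrac23\mathbb E_\pi\xi_i^2 .$$
Hence
$$\mathbb E_\pi\xi\xi^\top\preceq2(d-1)I.\tag{5}$$

Fix $\xi\ne0$ and put $\hat\xi=\xi/\|\xi\|$. Rotation invariance gives $\sigma=\mathbb E_{W\sim\sigma}\,\mu_{\|\xi\|W}$. Couple $W$ with $O\hat\xi$ as in F1. Joint convexity of KL and (4) yield
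$$\mathrm{KL}(\sigma\,\|\,\mathbb E_O\mu_{O\xi})\le\frac{\|\xi\|^2}{(d-1)(d-2)}\,\mathrm{KL}(\mathrm{law}(O\hat\xi)\|\sigma).$$
For $\xi=0$ the left side is zero. Finally, $\mathrm{law}(OU)=\int\mathbb E_O\mu_{O\xi}\,\pi(d\xi)$. By convexity, (3) and (5),
$$\mathrm{KL}(\sigma\|\mathrm{law}(OU))\le\frac{2\cdot2(d-1)}{(d-1)(d-2)}\,\mathrm{KL}(\nu\|\mathsf h).\qquad∎$$

### Proof of Theorem 2

Arrange the samples as the rows of $X\in\mathbb R^{N\times d}$. All expectations are under $P_0$. Put $\kappa=\theta/(1+\theta)\le\min\{\theta,1/2\}$. The likelihood ratio and its average are
$$\Phi_v(X)=(1+\theta)^{-N/2}e^{\kappa\|Xv\|^2/2},\qquad Z(X)=\int\Phi_v(X)\,\sigma(dv).$$

*Step 1: $\mathbb E\log Z\ge-C$.* The function $\log Z$ is convex in $X$, with gradient $\kappa X\Gamma$, where
$$\Gamma=Z^{-1}\int vv^\top\Phi_v\,\sigma(dv).$$
For $t=\langle v,v'\rangle\in(-1,1)$, a Gaussian integral and Bernoulli's inequality give
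$$\mathbb E\,\Phi_v\Phi_{v'}=(1-\theta^2t^2)^{-N/2}\le(1-t^2)^{-N\theta^2/2}\le(1-t^2)^{-(d-3)/4}.$$
For independent $v,v'\sim\sigma$, the density of $t$ is at most $\sqrt d\,(1-t^2)^{(d-3)/2}$. Therefore
$$\mathbb EZ^2\le\sqrt d\int e^{-(d-3)t^2/4}dt\le C,\qquad\mathbb E\big[Z^2\|\Gamma\|_F^2\big]\le\sqrt d\int t^2e^{-(d-3)t^2/4}dt\le\frac Cd .$$

Since $\mathbb EZ=1$, the Paley–Zygmund inequality gives $\mathbb P(Z\ge1/2)\ge c$. By Markov's inequality and F3, there is then a set $\mathcal G$ of probability at least $c/2$ on which
$$Z\ge\tfrac12,\qquad\|\Gamma\|_F^2\le C/d,\qquad\|X\|^2\le C(N+d).$$
On $\mathcal G$ we have $\|\nabla\log Z\|_F^2\le C\theta^2(N+d)/d\le C$. By convexity, for every $X$,
$$\log Z(X)\ge-\log2-C\,\mathrm{dist}_F(X,\mathcal G).$$
The distance has variance at most one, by the Gaussian Poincaré inequality, and it vanishes with probability at least $c/2$. Its mean is therefore at most $\sqrt{2/c}$. This completes Step 1.

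*Step 2: revealing the data up to rotation.* Let $O\sim\mathsf h$ be independent of $(X,Y)$, and put $\widetilde X=XO$. Then $\widetilde X$ is standard Gaussian and independent of $O$, and $\Phi_v(X)=\Phi_{O^\top v}(\widetilde X)$. Let $\nu$ be the conditional law of $O$ given $(\widetilde X,Y)$. It satisfies
$$\mathbb E\,\mathrm{KL}(\nu\|\mathsf h)=I_0(O;Y\mid\widetilde X)\le I_0(O,\widetilde X;Y)=I_0(X;Y).\tag{6}$$

Given $(\widetilde X,Y)$, draw $U$ independently of $O$, with density $\Phi_u(\widetilde X)/Z(\widetilde X)$. This density is proportional to $e^{u^\top Hu/2}$, where
$$H=\kappa\big(\widetilde X^\top\widetilde X-\lambda_{\min}(\widetilde X^\top\widetilde X)I\big)\succeq0.$$
Let $q$ be the conditional density of $OU$ with respect to $\sigma$. Then
$$\mathbb E[\Phi_v(X)\mid\widetilde X,Y]=Z(\widetilde X)\,q(v).$$
We have $\mathrm{KL}(P_0^Y\|P_v^Y)=-\mathbb E\log\mathbb E[\Phi_v(X)\mid Y]$. By Jensen's inequality, conditioning also on $\widetilde X$ can only increase this expression. Hence
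$$\int\mathrm{KL}(P_0^Y\|P_v^Y)\,\sigma(dv)\le-\mathbb E\log Z+\mathbb E\,\mathrm{KL}(\sigma\|q\sigma).\tag{7}$$

*Step 3: the last term of (7).* Define $s$ as in F3, for $\widetilde X$. The eigenvalues of $\widetilde X^\top\widetilde X$ lie between $(\sqrt N-s)_+^2$ and $(\sqrt N+s)^2$, so
$$\|H\|\le\kappa(4\sqrt Ns+s^2)\le0.04\sqrt d\,s+s^2/2.$$
If $s\le1.1\sqrt d$, then $\|H\|\le0.649d\le\frac23(d-1)$. By Theorem 1 and (6), this event contributes at most $4I_0(X;Y)/(d-2)$.

If $s>1.1\sqrt d$, we use $q\ge e^{-\|H\|/2}\ge e^{-s^2}$. By F3, this event contributes at most
$$\mathbb E\big[s^2\mathbf 1\{s>1.1\sqrt d\}\big]\le Cde^{-d/200}\le C.$$
Substituting these bounds and Step 1 into (7) proves the theorem. ∎

### Proof of Theorem 3

Fix the seed, and let $X^{(j)}$ be the block of holder $j$. The event $\{Y=y\}$ requires each holder's messages to agree with $y$. It is therefore a product set in $(X^{(1)},\dots,X^{(J)})$. Under $P_0$ the blocks thus remain independent given $Y$, and
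$$\frac{P_v^Y(y)}{P_0^Y(y)}=\prod_{j=1}^J\mathbb E_0[\Phi_v(X^{(j)})\mid Y=y].$$
It follows that
$$\mathrm{KL}(P_0^Y\|P_v^Y)=\sum_{j=1}^J-\mathbb E_0\log\mathbb E_0[\Phi_v(X^{(j)})\mid Y].$$
The $j$th term is the divergence in Theorem 2 for the kernel $X^{(j)}\mapsto Y$ that draws all other blocks from $P_0$. Since the blocks are independent, $\sum_jI_0(X^{(j)};Y)\le I_0(X;Y)$.

Now average over the seed and include it in $Y$. This gives
$$\mathcal K:=\int\mathrm{KL}(P_0^Y\|P_v^Y)\,\sigma(dv)\le\frac{4\varepsilon}{d-2}+CJ.$$

Consider the event $\langle\hat v,v\rangle^2<2/d$. Under $\sigma\otimes P_0^Y$ we have $\mathbb E\langle\hat v,v\rangle^2=1/d$, so the event has probability $a\ge1/2$. Let $b$ be its probability under $\sigma(dv)P_v^Y$. By data processing,
$$\mathcal K\ge a\log\frac ab+(1-a)\log\frac{1-a}{1-b}\ge\frac12\log\frac1b-\log2 .$$
Thus $b\ge e^{-2\mathcal K}/4$, and the supremum over $v$ is at least $b$. ∎

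### Proof of Theorem 4

(a) The function $\sqrt L$ is a metric on lines, and
$$\mathrm{KL}(P_u^{\otimes n}\|P_v^{\otimes n})=\frac{n\theta^2}{2(1+\theta)}L(u,v).$$
Choose $u,v$ with $L(u,v)=s:=c\min\{1,\Lambda/(n\theta^2)\}$. The divergence is then less than $\log\frac1{4\delta(1-\delta)}$. By the Bretagnolle–Huber inequality, the total variation distance is less than $1-2\delta$, so every test errs with probability greater than $\delta$ under one of the two models. The quantile is therefore at least $s/4$, as in [1, Theorem 4].

Next take $e^{cd}$ unit vectors $u_j\in\mathbb R^{d-1}$ with pairwise inner products at most $1/2$. Put $v_j=(\sqrt{1-s},\sqrt s\,u_j)$, now with $s=c\min\{1,d/(n\theta^2)\}$. The pairwise losses lie in $[s/2,4s]$. By the classical Fano inequality, every estimator has loss at least $s/8$ with probability at least $1/2$ under some $P_{v_j}$. The two bounds together prove (a).

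(b) Split the stream into $J=\lceil n/N_\theta\rceil$ consecutive blocks. Since $n\theta^2\ge d$, we have $J\le Cn\theta^2/d$. In each pass, each holder resumes the algorithm from the last posted state, processes its block and posts the new state. The transcript has $pJB$ bits.

Theorem 3 and $B\ge d$ give
$$\sup_v\mathbb P_v(L>1-2/d)\ge\exp(-CJpB/d)\ge\exp(-Cn\theta^2pB/d^2).$$
This exceeds $\delta$ when the constant in the hypothesis is small enough. ∎

### Two lemmas on Oja's algorithm

Fix $P\in\mathcal M_\theta$. Then $\lambda_1<6$, and $\langle X,u\rangle\langle X,u'\rangle$ has $\psi_1$ norm at most $8\|u\|\|u'\|$. A union bound over a $1/2$-net of the sphere gives a universal constant $C_0\ge1$ such that
$$\mathbb P(\|X\|^2>C_0D)\le e^{-3D}\qquad\text{for all }D\ge d.\tag{8}$$

To account for finite memory, we allow rounding. In a run with precision $\omega$, we set
$$\tilde w_t=(I+\eta X_tX_t^\top)w_{t-1},$$
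and $w_t$ is a unit vector, determined by $\tilde w_t$, within distance $\omega$ of $\tilde w_t/\|\tilde w_t\|$. Write
$$L_t=L(w_t,v),\qquad\Delta_t=\lambda_1-w_t^\top\Sigma w_t\ \ge\theta L_t,\qquad G_t=\prod_{i=1}^t\|\tilde w_i\|.$$

**Lemma 1.** There is a universal constant $c_1>0$ with the following property. Let $0<r\le1/4$, $D\ge d$, $\eta=c_1\theta r/D$, $\omega\le\eta^2$ and $T\le e^d$, and fix a unit vector $w_0$. With probability at least $1-e^{-D}$, all of the following hold.

(a) If $L_0\le r$, then $L_t\le(1-\eta\theta)^tr+r/4$ for all $t\le T$.

(b) If $\beta:=\eta r\theta T\ge1$, then for all $t\le T$,
$$\Big|\log G_t-\eta\lambda_1t+\eta\sum_{i<t}\Delta_i\Big|\le2\beta.$$

(c) If $\beta\ge1$ and $w_0=v$, then $\eta\sum_{t<T}\Delta_t\le4\beta$.

*Proof.* We discard at most $CT$ events, each of probability at most $2e^{-3D}$. Their total probability is at most $e^{-D}$. By (8), we may first assume that $\|X_t\|^2\le C_0D$ for all $t$. For small $c_1$ this gives $\eta\|X_t\|^2\le1$. The martingales below are defined without conditioning on this event.

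Put $\alpha=\langle w_{t-1},v\rangle$ and
$$s_t=\langle X_t,w_{t-1}\rangle,\qquad\zeta_t=\alpha s_t\langle X_t,v-\alpha w_{t-1}\rangle .$$
Then $\|\tilde w_t\|^2=1+q_t$, where $q_t=(2\eta+\eta^2\|X_t\|^2)s_t^2\le3\eta s_t^2$. Expanding $\langle\tilde w_t,v\rangle^2$ and using $|\zeta_t|\le\|X_t\|^2$, we obtain
$$\frac{\langle\tilde w_t,v\rangle^2}{1+q_t}-\alpha^2\ge\frac{2\eta\zeta_t-\eta^2\|X_t\|^2s_t^2}{1+q_t}\ge2\eta\zeta_t-7\eta^2\|X_t\|^2s_t^2 .$$
Rounding changes the loss by at most $2\omega$, so
$$L_t\le L_{t-1}-2\eta\zeta_t+7C_0\eta^2Ds_t^2+2\eta^2.\tag{9}$$
Given the past, $\zeta_t$ has mean $(1-L_{t-1})\Delta_{t-1}$ and $\psi_1$ norm at most $8\sqrt{L_{t-1}}$.

(a) Let $\tau$ be the first time at which $L_t>2r$. For $t\le\tau$ we have $\mathbb E_{t-1}\zeta_t\ge\theta L_{t-1}/2$, so (9) gives
$$L_t\le(1-\eta\theta)L_{t-1}+C\eta^2D+\eta\chi_t,$$
where
$$\chi_t=\mathbf 1\{t\le\tau\}\big[-2(\zeta_t-\mathbb E_{t-1}\zeta_t)+7C_0\eta D(s_t^2-\mathbb E_{t-1}s_t^2)\big].$$
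These are martingale differences with conditional $\psi_1$ norm at most $C\sqrt r$. Iterating, for $t\le\tau$,
$$L_t\le(1-\eta\theta)^tr+Cc_1r+\sum_{i\le t}\eta(1-\eta\theta)^{t-i}\chi_i .$$
The weights are at most $\eta$, and their squares sum to at most $\eta/\theta$. By F4, the last sum exceeds $r/8$ with probability at most $2e^{-cD/c_1}\le2e^{-3D}$. Also $Cc_1r\le r/8$ for small $c_1$. The claimed bound thus holds up to time $\min\{\tau,T\}$. It is smaller than $2r$, so $\tau>T$.

(b) The condition $\beta\ge1$ means $r^2\theta^2T\ge D/c_1$. By F4, we may assume that for all $t\le T$,
$$\Big|\sum_{i\le t}(s_i^2-\mathbb E_{i-1}s_i^2)\Big|\le r\theta T,\qquad\Big|\sum_{i\le t}(\zeta_i-\mathbb E_{i-1}\zeta_i)\Big|\le r\theta T.\tag{10}$$
Here $\mathbb E_{i-1}s_i^2=\lambda_1-\Delta_{i-1}$, so in particular $\sum_{i\le T}s_i^2\le7T$. The inequalities $x-x^2/2\le\log(1+x)\le x$ give
$$\big|\log\|\tilde w_i\|-\eta s_i^2\big|\le\eta^2\|X_i\|^2s_i^2\le C_0c_1\eta r\theta s_i^2 .$$
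Summing and applying (10) bounds the expression in (b) by $(1+7C_0c_1)\beta\le2\beta$.

(c) Sum (9), using $L_0=0$ and $L_T\ge0$. This gives $\sum_t\zeta_t\le C\eta DT\le r\theta T$. By (10),
$$\sum_{t<T}(1-L_t)\Delta_t\le2r\theta T.$$
Part (a) gives $1-L_t\ge1/2$, and (c) follows. ∎

For the search phase, fix
$$r=\frac1{400},\qquad\eta=\frac{c_1\theta r}d,\qquad T=\Big\lceil\frac{\log d}{\eta r\theta}\Big\rceil,\qquad\omega=n^{-20}.$$

**Lemma 2.** Suppose that $T\le n\le e^d$ and $1\le k\le d/\log d$. Perform $k$ runs on the same $T$ samples, from independent uniform starting points rounded to precision $\omega$. With probability at least $1-d^{-rk/2}$, the average loss of the iterates $w_0,\dots,w_{T-1}$ over all runs is at most $11r$.

*Proof.* Here $\log d\le\beta\le1.1\log d$, $n\ge d$, and $\omega\le\eta^2$ because $\eta\ge1/T\ge1/n$. Define $b_T=v$ and
$$b_{t-1}=(I+\eta X_tX_t^\top)b_t .$$
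After normalization, these vectors form an exact run from $v$ on the samples in reverse order. Its growth factor after $T-t$ steps is $\|b_t\|$.

Apply Lemma 1, with $D=d$, to this run and to each of the $k$ forward runs. Outside an event of probability $(k+1)e^{-d}$, its conclusions hold for all of them. In particular,
$$\log\|b_0\|\ge\eta\lambda_1T-6\beta,\qquad\log\|b_t\|\le\eta\lambda_1(T-t)+2\beta,\qquad\log G_t\le\eta\lambda_1t+2\beta.$$
Hence $G_t\|b_t\|\le e^{10\beta}\|b_0\|\le d^{11}\|b_0\|$.

Consider a forward run with unrounded starting point $g$ and rounding errors $e_0,\dots,e_T$. It satisfies $w_0=g+e_0$ and
$$G_tw_t=(I+\eta X_tX_t^\top)G_{t-1}w_{t-1}+G_te_t.$$
Taking inner products with $b_t$ and summing gives
$$G_T\langle w_T,v\rangle=\langle g,b_0\rangle+\sum_{t=0}^TG_t\langle e_t,b_t\rangle .$$
Call $g$ *good* if $|\langle g,b_0\rangle|\ge2d^{-2}\|b_0\|$. For a good starting point,
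$$G_T\ge\big(2d^{-2}-(T+1)\omega d^{11}\big)\|b_0\|\ge d^{-2}\|b_0\|,$$
so $\log G_T\ge\eta\lambda_1T-8\beta$. Lemma 1(b) then gives $\eta\sum_{t<T}\Delta_t\le10\beta$. Since $\Delta_t\ge\theta L_t$, the average loss of this run is at most $10r$.

The vector $b_0$ depends only on the data. Given the data, the starting points therefore fail to be good independently, each with probability at most $4d^{-2}\sqrt d\le1/d$. More than $rk$ of them fail with probability at most $2^kd^{-rk}$. If at most $rk$ fail, the overall average loss is at most $11r$. Finally, since $k\le d/\log d$ and $d$ is large,
$$(k+1)e^{-d}+2^kd^{-rk}\le d^{-rk/2}.\qquad∎$$

### Proof of Theorem 5

*Search.* Storing a vector at precision $\omega$ takes $O(d\log n)$ bits. We can therefore keep $m\ge\max\{1,cB/(d\log n)\}$ runs in memory, together with a constant number of further vectors. Put
$$k=\min\{pm,\lfloor d/\log d\rfloor\},\qquad R=\Big\lceil\frac{4\log(2/\delta)}{r^2k\log d}\Big\rceil .$$
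Use $R$ disjoint segments of length $T$. On each segment perform $k$ runs in total, at most $m$ per pass. The number of samples used is
$$RT\le\frac C{\theta^2}\Big(d\log d+\frac{d\Lambda}k\Big),\tag{11}$$
which is at most $n/2$ by hypothesis.

The segments and their starting points are independent. The conclusion of Lemma 2 thus fails on more than $rR$ segments with probability at most
$$2^Rd^{-r^2kR/2}\le d^{-r^2kR/4}\le\delta/2.$$
Let $K=kRT\le n^2$ be the number of iterates, and let $A$ be the average of $ww^\top$ over them. Then $\operatorname{tr}A=1$, and with probability at least $1-\delta/2$,
$$v^\top Av\ge1-12r.\tag{12}$$

*The sketch.* Following [8], keep a matrix $F\succeq0$ of rank less than $\ell=400$, initially zero, in factored form. To insert an iterate $w$, form $F+ww^\top$ and subtract its $\ell$th eigenvalue from each of its top $\ell$ eigenvalues. Then round the factor, changing $F$ by at most $\omega$ in trace norm. This takes $O(d\log n)$ bits.

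Each subtracted matrix is positive semidefinite, with spectral norm equal to $1/\ell$ times its trace. The subtracted traces sum to at most $K(1+\omega)$. Hence, at the end,
$$\|A-F/K\|\le1/\ell+2\omega\le2r.$$
Let $u$ be a leading unit eigenvector of $F$. On the event (12) we have $u^\top Au\ge1-16r$, so
$$2-28r\le\operatorname{tr}\big(A(uu^\top+vv^\top)\big)\le1+|\langle u,v\rangle|.$$
Thus $L(u,v)\le56r=0.14$. After $u$ is rounded, its loss is at most $1/4$.

*Refinement.* In the last pass, continue from this vector on unused samples, for $S$ stages. In stage $j=0,\dots,S-1$, use the parameters
$$r_j=2^{-j-2},\qquad D_j=d+\log(2/\delta)+S-j,\qquad\eta_j=\frac{c_1\theta r_j}{D_j},\qquad T_j=\Big\lceil\frac2{\eta_j\theta}\Big\rceil .$$
The total length is at most $C_12^S(d+\Lambda)/\theta^2$ for a universal constant $C_1$. Choose the largest $S$ for which this bound is at most $n/2$; the hypothesis ensures $S\ge1$. Then $T_j\le n\le e^d$ and $\omega\le\eta_j^2$.

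By Lemma 1(a), a stage that starts with loss at most $r_j$ ends with loss at most $(e^{-2}+1/4)r_j\le r_j/2$, except with probability $e^{-D_j}$. These probabilities sum to at most $\delta/2$. With probability at least $1-\delta$, the final loss is therefore at most
$$2^{-S-2}\le\frac{C_1(d+\Lambda)}{n\theta^2}.\qquad∎$$

### Proof of Corollary 1

The number of holders satisfies $J\le Cn\theta^2/d$. If the constant $c$ in the hypothesis is small, the term $CJ$ in Theorem 3 is at most $\Lambda/2$. A failure probability of at most $\delta$ then forces $8\varepsilon/(d-2)\ge\Lambda/2$, which is the lower bound.

For the upper bound, note that the hypotheses imply $\Lambda\ge\log d$. Run the search phase in one pass, with
$$m=k=\lfloor\min\{d,\Lambda\}/\log d\rfloor.$$
By (11), it uses at most $C(d+\Lambda)\log d/\theta^2\le n$ samples, and these belong to at most $C(\log d+\Lambda/k)$ holders. Each of these holders posts a state of $O(kd\log n)$ bits. The total communication is
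$$O\big(d(k\log d+\Lambda)\log n\big)=O(d\Lambda\log n)$$
bits, and the output has loss at most $1/4$ with probability at least $1-\delta$. ∎
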